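# A Rounding-Free Proof of the (α, 2−α) Guarantee for the k-Disjoint Restricted Shortest Paths Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a directed graph with nonnegative rational edge costs and delays. The k-disjoint restricted shortest path (kRSP) problem asks for k edge-disjoint st-paths of least total cost whose total delay is at most D. Guo (FAW 2014) showed by LP rounding that on every feasible instance one can find, in polynomial time, k such paths with delay at most αD and cost at most 2−α times the optimum, for some α ∈ [0, 2] depending on the instance.

We give a short proof in which nothing is rounded. Adding one variable, a common capacity τ, to the usual relaxation gives a linear program whose basic solutions are all multiples of integral flows. The support of a basic optimum contains the required paths, with α = 2 − 1/τ. The only outside result used is that linear programs can be solved in polynomial time.

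**Keywords:** k-disjoint restricted shortest path problem, bifactor approximation, basic solution, homogenization.

## 1 Introduction

We study the following model of fault-tolerant routing under a delay budget.

**Definition 1 (kRSP).** An instance consists of a loopless directed graph G = (V, E), distinct vertices s and t, an integer k ≥ 1, costs and delays c, d : E → ℚ≥0, and a bound D ∈ ℚ≥0. A feasible solution is a set of k edge-disjoint st-paths with total delay at most D. The aim is to minimize the total cost.

We assume throughout that the instance is feasible, and write C_OPT for its optimal cost. Paths with total delay at most αD and total cost at most βC_OPT are said to have *bifactor ratio* (α, β). The main theorem of Guo [4, Theorem 7], restated in [5, Lemma 5], is that a ratio (α, 2−α) with 0 ≤ α ≤ 2 can be achieved in polynomial time. In particular, the ratio (2, 2) can be achieved.

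### 1.1 Related Work

The problem is NP-hard already for k = 1 [2]. Orda and Sprintson [12] gave bifactor algorithms for k = 2, and Guo and Shen [7] obtained the ratio (2, 2) for general k. Guo, Liao, Shen and Li [5] use the theorem of [4] as the first phase of a (1+ε, 2+ε)-approximation. Recently Zhao, Tao and Xiao [14] gave an FPTAS for each fixed k. In the present paper k is part of the input.

The shortest earlier routes to the theorem that we know have two stages.

- **Find a weight, then optimize.** Given a cost bound C attainable within the delay budget, Guo, Shen and Liao [8] compute min-sum disjoint paths for the mixed cost c/C + d/D. For kRSP a suitable C must first be found. One can search for it, in the manner of Marathe et al. [11] and Halffmann et al. [9]. One can also take the value of the LP relaxation and invoke the integrality of the flow polytope.
- **Optimize, then round.** Guo [4] analyses the fractional edges of a basic solution by a rank count, a path decomposition and a cut argument. The analysis can be shortened by the standard fact that a vertex of a polytope cut by one halfspace lies on an edge of the original polytope (see [3] for arguments of this type). One then finds the two ends of that edge, invokes flow integrality, and compares their mixed costs.

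### 1.2 Our Technique and Results

Our proof has one stage. We let the unit of flow be a variable τ, which makes the flow and capacity constraints homogeneous. The delay constraint is the only inhomogeneous one, so it fixes the scale of a basic solution without creating fractional edges. It is also written so that dividing it by τ gives the claimed delay bound. No search, mixed cost, min-sum subroutine, rounding step or integrality theorem is needed. The gain is in the proof; we claim no better ratio or running time.

The scaling variable comes from the Charnes–Cooper transformation of linear-fractional programs [1], applied here to the ratio cost/(2 − delay/D). As far as we recall, a path weight of similar shape guides the routing heuristic of Guo and Matta [6]. Perturbing a flow along a cycle is the textbook argument for flow integrality. Our contribution is the choice of the program and the resulting proof, which we have not found elsewhere.

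Section 2 gives the algorithm and its ratio, and Section 3 proves the one lemma required. These two sections are the whole proof. Section 4 is a supplement that recovers the guarantees of the two particular rounding algorithms in [4]. Section 5 concludes.

## 2 An (α, 2−α)-Approximation Algorithm for the kRSP Problem

We may assume D > 0. If D = 0, delete the edges of positive delay and reset D to 1. The feasible solutions are unchanged, and every output has delay 0.

For x ∈ ℝ^E write c(x) = Σ c(e)x_e and d(x) = Σ d(e)x_e. We identify an edge set F with its indicator vector 1_F. Let δ⁺(v) and δ⁻(v) be the sets of edges leaving and entering v. Our program has variables x and τ:

$$\min\ c(x) \tag{1}$$

subject to

$$\sum_{e\in\delta^+(v)}x_e-\sum_{e\in\delta^-(v)}x_e=\begin{cases}k\tau & v=s,\\ -k\tau & v=t,\\ 0&\text{otherwise,}\end{cases} \tag{2}$$

$$0\le x_e\le\tau\qquad(e\in E), \tag{3}$$

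$$2D\tau-d(x)\ \ge\ D. \tag{4}$$

By (4), every feasible point has τ ≥ 1/2. Fixing τ = 1 gives the usual relaxation of kRSP, the one used in [4]. Call its optimal value C_LP. Then the optimum of LP (1) is at most C_LP, and C_LP ≤ C_OPT.

By a *basic solution* we mean a vertex of the feasible region. We use one standard fact [13]: if a rational linear program has a nonempty feasible region inside the nonnegative orthant and an objective bounded below, then a basic optimum exists and can be computed in polynomial time. This applies to LP (1).

**Lemma 2.** *In every basic solution (x, τ) of LP (1), each x_e equals 0 or τ.*

The lemma is proved in Section 3.

> **Algorithm 1.**
>
> **Input:** A feasible kRSP instance with D > 0.
> **Output:** k edge-disjoint st-paths.
>
> 1. Compute a basic optimum (x, τ) of LP (1).
> 2. Return k edge-disjoint st-paths contained in F = {e : x_e > 0}.

**Theorem 3.** *On every feasible instance, Algorithm 1 runs in polynomial time and returns k edge-disjoint st-paths with total delay at most αD and total cost at most (2−α)C_LP ≤ (2−α)C_OPT, where α = 2 − 1/τ ∈ [0, 2).*

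*Proof.* By Lemma 2, x = τ·1_F. Dividing (2) by τ shows that out-degree minus in-degree in F is k at s, −k at t, and 0 elsewhere. So a walk from s along unused edges of F cannot get stuck before it reaches t. Remove such a walk k times and shortcut each one to a path. This carries out Step 2.

The paths have total delay at most d(F) and total cost at most c(F). Dividing (4) and the inequality c(x) ≤ C_LP by τ gives

$$d(F)\le\Big(2-\frac1\tau\Big)D=\alpha D,\qquad c(F)\le\frac1\tau\,C_{LP}=(2-\alpha)\,C_{LP}.$$

Finally, τ ≥ 1/2 gives 0 ≤ α < 2. ∎

The theorem also holds for undirected graphs. Replace each edge by two opposite arcs, and delete any such pair from F before extracting the paths. The deletion preserves the degree differences and increases neither cost nor delay.

## 3 Proof of Lemma 2

Let u = (x, τ) be a basic solution, and call an edge e *fractional* if 0 < x_e < τ. Suppose that there is a fractional edge.

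By (2), the net outflow at every vertex is an integer multiple of τ, so no vertex meets exactly one fractional edge. Hence the fractional edges contain a cycle, ignoring directions. (Two edges with the same ends count as a cycle.) Traverse it, and put g_e = 1 on its forward edges, g_e = −1 on its backward edges, and g_e = 0 elsewhere. The vector h = (g, 0) satisfies (2), and it satisfies with equality every constraint of (3) that is tight at u.

Since τ > 0 and g ≠ 0, the vectors u and h span a plane. The left side of (4) is a linear form, so it vanishes at some nonzero w in this plane. The equations (2) and the tight constraints of (3) are homogeneous and hold with equality at u and at h, hence also at w. Therefore u + εw and u − εw are both feasible for small ε > 0. This contradicts the assumption that u is a vertex. ∎

## 4 The Rounding Algorithms Revisited

Theorem 3 does not depend on this section. We show here that the cycle of Section 3 also explains the two algorithms of [4]. The next lemma is a direct form of the standard polytope fact mentioned in Section 1.1.

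**Lemma 4.** *Let χ be a non-integral basic solution of the usual relaxation (τ = 1), and let Z = {e : χ_e = 1}. The fractional edges form a single cycle, ignoring directions. If A and B are its sets of forward and backward edges, then Z ∪ A and Z ∪ B each contain k edge-disjoint st-paths, and for some 0 < θ < 1,*

$$\chi=\theta\,1_{Z\cup A}+(1-\theta)\,1_{Z\cup B}.$$

*Proof.* Let W be the space of vectors that are supported on the fractional edges and have zero net outflow at every vertex. A nonzero w ∈ W with d(w) = 0 would make both χ ± εw feasible, so dim W ≤ 1. The cycle construction of Section 3, which uses only (2) and (3), gives a cycle vector g ∈ W. Thus W = ℝg.

Move from χ along g until some coordinate on the cycle reaches 0 or 1, and call the resulting point y. If y had a fractional edge, the same construction would give a nonzero vector of W vanishing in that coordinate. This is impossible, so y is integral. Hence all fractional edges of χ lie on the cycle, and y = 1_{Z∪A}. Moving along −g gives 1_{Z∪B} in the same way. The point χ lies strictly between these two, and the paths are extracted as in Theorem 3. ∎

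Now let χ be a basic optimum of the usual relaxation. If χ is integral, both algorithms of [4] return an optimal solution, so assume it is not.

*The first algorithm* keeps the edges with χ_e ≥ 1/2. Since θ or 1−θ is at least 1/2, these edges include Z ∪ A or Z ∪ B. Their cost is at most 2c(χ) and their delay is at most 2d(χ). This gives [4, Lemma 2] and the ratio in [4, Theorem 3].

*The second algorithm* divides the maximal directed segments of the cycle into two families, with segments that meet placed in different families. These families are A and B, one of which is empty if the cycle is directed. The algorithm returns the set F ∈ {Z ∪ A, Z ∪ B} that is cheaper for b = c/c(χ) + d/d(χ). Here d(χ) > 0 because d(g) ≠ 0. If c(χ) = 0, then c(F) = 0 and we omit the first term.

By Lemma 4, b(F) ≤ b(χ) ≤ 2. So α = d(F)/d(χ) lies in [0, 2] and satisfies d(F) ≤ αD and c(F) ≤ (2−α)C_LP. This is [4, Theorem 7] for that algorithm's own output.

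**Remark.** The wording of [4, Theorem 7] compares the delay with that of an optimal solution. Its proof, the definition of ratio in [4], and the restatement in [5] compare it with D, as we do. The literal reading cannot be achieved in polynomial time unless P = NP, even for k = 1.

To see this, take a PARTITION instance [2] with positive integers a₁, …, a_n of sum 2H. Join in series one edge with (delay, cost) = (1/2, 0) and n pairs of parallel edges with values (a_i, 0) and (0, a_i). Set D = H + 1/2. Delay and cost sum to 2H + 1/2 on every st-path. Let (d\*, c\*) be the values of an optimal path; both are positive. A path with values (d′, c′) and d′/d\* + c′/c\* ≤ 2 then satisfies (d′ − d\*)(c\* − d\*) ≤ 0.

If a partition exists, then d\* = D > c\*, so d′ ≥ D. Otherwise d\* < c\*, so d′ ≤ d\* < D. Such a path therefore decides PARTITION.

## 5 Conclusion

For feasible kRSP instances, the (α, 2−α) guarantee follows from one linear program and one perturbation argument. Once the common capacity is a variable, a basic solution has no fractional edges, and the capacity determines α. We have not treated the further ratio (1, ln n), which [4] announces without proof.

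## References

1. Charnes, A., Cooper, W.W.: Programming with linear fractional functionals. Naval Research Logistics Quarterly 9, 181–186 (1962)
2. Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman (1979)
3. Grandoni, F., Ravi, R., Singh, M., Zenklusen, R.: New approaches to multi-objective optimization. Mathematical Programming 146, 525–554 (2014)
4. Guo, L.: Improved LP-rounding approximations for the k-disjoint restricted shortest paths problem. In: FAW 2014, LNCS 8497, pp. 94–104 (2014)
5. Guo, L., Liao, K., Shen, H., Li, P.: Efficient approximation algorithms for computing k disjoint restricted shortest paths. arXiv:1504.05519; brief announcement in SPAA 2015
6. Guo, L., Matta, I.: Search space reduction in QoS routing. Technical Report BUCS-1999-013, Boston University (1999)
7. Guo, L., Shen, H.: Efficient approximation algorithms for computing k disjoint minimum cost paths with delay constraint. In: PDCAT 2012, pp. 627–631 (2012)
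8. Guo, L., Shen, H., Liao, K.: Improved approximation algorithms for computing k disjoint paths subject to two constraints. Journal of Combinatorial Optimization 29(1), 153–164 (2015)
9. Halffmann, P., Ruzika, S., Thielen, C., Willems, D.: A general approximation method for bicriteria minimization problems. arXiv:1701.02989 (2017)
10. Khachiyan, L.G.: A polynomial algorithm in linear programming. Soviet Mathematics Doklady 20, 191–194 (1979)
11. Marathe, M.V., Ravi, R., Sundaram, R., Ravi, S.S., Rosenkrantz, D.J., Hunt III, H.B.: Bicriteria network design problems. Journal of Algorithms 28(1), 142–171 (1998)
12. Orda, A., Sprintson, A.: Efficient algorithms for computing disjoint QoS paths. In: INFOCOM 2004, vol. 1, pp. 727–738 (2004)
13. Schrijver, A.: Theory of Linear and Integer Programming. Wiley (1986). (Polynomial-time solvability is due to Khachiyan [10].)
14. Zhao, J., Tao, B., Xiao, M.: Exact algorithms for capacitated (p,q)-flexible s–t connectivity with nonlinear costs and multiple budgets. arXiv:2612.36151 (2026)
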